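# Learning Automata with Queries but False Answers: Nearly Tight Bounds on the Cost of a Lie

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact learning of automata over a binary alphabet when an adversary may answer some membership queries falsely, and never retracts an answer. We give a randomized algorithm that, given $s$, learns any $s$-state DFA despite $\ell$ lies. In expectation it uses $O((s+\ell)s\log n)$ membership queries, polynomially many equivalence queries, and polynomial time, where $n$ bounds the length of counterexamples. The same holds for multiplicity automata of size $s$ over any field.

The cost per lie is nearly optimal. A learner that makes polynomially many equivalence queries, with automata of polynomial size as hypotheses, needs $\Omega(\ell s/\log s)$ membership queries, whatever its running time. For polynomial-time learners with such hypotheses, the largest tolerable fraction of lies is $1/s$, up to logarithmic factors. If there are pseudorandom functions in $\mathrm{NC}^1$, then even with arbitrary hypotheses no polynomial-time learner reduces the cost of a lie to $s^\alpha$ for a constant $\alpha<1$.

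## 1 Introduction

Finite automata are the best known example of the power of membership queries. They are learnable in polynomial time from membership and equivalence queries [1], while from examples alone they are cryptographically hard to learn [11]. The positive result extends to multiplicity automata, and through them to decision trees and sparse polynomials [8].

These algorithms trust every answer, and several models of a less reliable teacher have been proposed. Angluin and Slonim [6] let a random set of membership queries go unanswered, and Bshouty and Owshanko [10] learned DFAs in that model. The effect of random noise on Angluin's algorithm is studied in [12]. Sloan and Turán [16] argued that a real teacher is likely to fail on exactly the queries that matter, and so let an adversary place the "I don't know" answers. Angluin and Kriķis [4] let the adversary place false answers.

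For monotone DNF, Sloan and Turán showed that the cost of omissions is *additive*: each one costs as many membership queries as one more term of the target. They asked about the complexity of other classes, and about lower bounds for learners that also have equivalence queries.

For automata, polynomial learnability despite lies follows from two general reductions. The one in [4, 5] runs a fault-free learner against the teacher, and restarts it when a counterexample exposes a lie. The one of Bisht, Bshouty and Khoury [9] splits the domain and runs a fault-free learner on the pieces. In both, a single fault may cost a complete run, which for the standard algorithms means order $s^2$ membership queries or more. We know of no earlier lower bound showing that a lie must cost a DFA learner more than a constant number of queries.

In this paper we show that the cost of a lie is about $s$.

* **Upper bound.** DFAs with $s$ states, and multiplicity automata of size $s$ over any field, can be learned with an expected $O((s+\ell)s\log n)$ membership queries and polynomially many equivalence queries. The learner is given $s$ but not $\ell$. For $\ell=0$ this is the membership query bound of Beimel et al. [8], so $s$ lies are absorbed at the cost of a constant factor.
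* **Lower bound.** With polynomially many equivalence queries, and automata of polynomial size as hypotheses, $\Omega(\ell s/\log s)$ membership queries are necessary. Assuming pseudorandom functions in $\mathrm{NC}^1$, the exponent of $s$ cannot be lowered by any polynomial-time learner.

The idea of the algorithm is simple. Suppose an observation table has $3s$ independent rows, although the target has size $s$. Then $2s$ of the rows contain a false entry. The table took about $s^2$ queries to build, so we could afford to discard it if those entries were all different, new lies. In general they are not. A restarted learner runs into the old lies, and a single string can occupy a cell in every row.

We deal with the first difficulty by using equivalence queries to produce many prefixes below which nothing has been asked. We deal with the second by starting each row with a random one of these prefixes. The teacher can still steer later columns so as to make cells coincide. However, the whole set of columns is described by $O(s)$ bits, which is too few to match many random choices.

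Section 2 contains definitions, and Section 3 the subroutine that produces the prefixes. The learning algorithms are in Section 4, together with a variant for DFAs that also uses few equivalence queries. Section 5 proves the lower bounds.

## 2 Definitions

Let $\Sigma=\{0,1\}$, let $\lambda$ be the empty string, and let $\mathbb F$ be a field. Logarithms are to base 2. Field operations are counted at unit cost.

A *multiplicity automaton* of size $d$ consists of a row vector $\xi\in\mathbb F^d$, two $d\times d$ matrices $M_0,M_1$, and a column vector $\beta$. It computes $x\mapsto\xi M_x\beta$, where $M_x=M_{x_1}\cdots M_{x_{|x|}}$. The *Hankel matrix* of a function $f$ on $\Sigma^*$ has entry $f(uv)$ in row $u$ and column $v$. If $f$ has an automaton of size $d$, this matrix has rank at most $d$, since $f(uv)=(\xi M_u)(M_v\beta)$. A DFA with $d$ states is a multiplicity automaton of size $d$ over every field.

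The instance space is either $\Sigma^*$ or $\Sigma^n$. In the second case we regard the target $f$ as zero on strings of other lengths, and judge hypotheses on $\Sigma^n$ only. In both cases $n\ge2$ bounds the length of the counterexamples.

An *equivalence query* presents a hypothesis $h$. The reply is either "correct," or a *counterexample* $x$ with $h(x)\ne f(x)$, together with $f(x)$. These replies are always true.

A *malicious membership query* [4] presents a string $z$ and receives a value. The reply is a *lie* if it differs from $f(z)$. A repeated query receives the same reply, so we assume that no query is repeated. The teacher is computationally unbounded and may choose its replies adaptively. It sees everything except the learner's future random choices.

We write $\ell$ for a bound on the number of lies. Alternatively, we call a teacher a *$\rho$-liar* if, for every $j$, at most $\rho j$ of its first $j$ replies to membership queries are lies.

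Our main algorithm keeps a permanent record $g(z)$ for certain strings $z$. When it needs $g(z)$ and there is no record, it asks a membership query and records the reply. It also records the true values of a few counterexamples. A record is never changed. A string is *fresh* if it is not a prefix of any recorded string.

Finally, a *core* is an automaton whose initial vector or initial state has been left out. A *start* for the core is a choice of that vector or state. A *witness* against a core of size $d$ is a pair $(u,W)$ with the following properties:

* $W$ is a set of at most $d+1$ strings, and each $uw$ with $w\in W$ has been received as a counterexample;
* there is no start from which the core outputs $f(uw)$ on input $w$ for every $w\in W$.

We call $u$ the *head* of the witness.

## 3 A key subroutine: collecting fresh witnesses

Algorithm COLLECT tries to turn a given core into a correct hypothesis, using equivalence queries only. If it fails, it returns many witnesses with fresh heads.

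It maintains a finite prefix-closed set $U$ and a set $E$ of labeled counterexamples. An *exit* is a string outside $U$ whose proper prefixes all lie in $U$. Every string outside $U$ has exactly one exit as a prefix. A start *fits* the exit $u$ if, from that start, the core outputs $f(uw)$ on $w$ whenever $uw\in E$.

When a fitting start has been chosen for every exit, we define a hypothesis $h$. On $U\cap E$ it takes the known values, and on the rest of $U$ it is 0. On $uw$, where $u$ is an exit, it runs the core on $w$ from the start chosen for $u$.

```
COLLECT(core, N)
  U ← all prefixes of recorded strings
  E ← ∅
  while fewer than N witnesses have been listed
    if some exit u has no fitting start
      then list a witness (u, W), taken from E
           U ← U ∪ {u}
      else choose a fitting start for each exit, and form h
           ask the equivalence query h
           if the reply is "correct" then halt and output h
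           add the counterexample to E
  return the list
```
*Figure 1: Algorithm COLLECT.*

**Lemma 1** *Suppose the core has size $d$ and the recorded strings have $m$ prefixes in all. Then* COLLECT *runs in polynomial time and asks $O((m+N)(d+1))$ equivalence queries. Each hypothesis is an automaton of the same type as the core, of size at most $m+N+d$. Unless it halts with a correct hypothesis, it returns $N$ witnesses whose heads are distinct and fresh.*

**Proof** For a multiplicity automaton, the starts fitting an exit are the solutions of a linear system in $d$ unknowns. If there are none, elimination finds at most $d+1$ equations that are already inconsistent. For a DFA, one example for each state suffices. So a witness can be listed whenever the algorithm calls for one.

The head of a listed witness lies outside $U$, and is then put into $U$. Hence the heads are fresh and distinct, and $|U|\le m+N$ throughout.

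To compute $h$, add to the core one state for each string of $U$. From $x\in U$, the letter $a$ leads to the state $xa$ if $xa\in U$, and otherwise to the start chosen for the exit $xa$. The computation begins at the state $\lambda$, or at the start chosen for $\lambda$ if $U$ is empty.

A counterexample lying in $U$ is not yet in $E$, so there are at most $m+N$ of these. Any other counterexample rules out the current start of its exit. It therefore eliminates a state, or replaces the affine space of fitting vectors by a smaller one or by the empty set. This happens at most $d+1$ times for each exit, and at most $2(m+N)+1$ strings are ever exits. □

## 4 Results for automata

### 4.1 Multiplicity automata over any field

Algorithm RESTART, shown in Figure 2, maintains a *table*. This consists of a list $P=(p_1,\dots,p_d)$ of *rows* and a suffix-closed list $S=(\sigma_1,\dots,\sigma_d)$ of *columns*, such that the matrix $T=(g(p_i\sigma_j))$ is nonsingular. Put

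$$\varphi(x)=(g(x\sigma))_{\sigma\in S},\qquad T_a=(g(p_ia\sigma_j)),\qquad M_a=T^{-1}T_a .$$

The core of the table is $(M_0,M_1,\beta)$, where $\beta$ selects the coordinate of the column $\lambda$. The core of the empty table outputs 0.

```
RESTART(s)
  N ← 2^15 · s^3
  repeat                                     /* an epoch */
    make the table empty, keeping all records
    for j = 1, ..., 3s                       /* a step */
      call COLLECT(core of the table, N)
      choose one returned witness (u, W) uniformly at random
      record g(uw) = f(uw) for every w in W
      EXTEND(u, W)
```
*Figure 2: Algorithm RESTART. It halts inside COLLECT.*

Since $u$ is fresh, the records made for $W$ do not conflict with earlier ones. The operation EXTEND is given in Lemma 2 below.

**Theorem 1** *Given $s$, Algorithm* RESTART *exactly learns any function computed by a multiplicity automaton of size at most $s$. If the teacher tells at most $\ell$ lies, the expected number of membership queries is $O((s+\ell)s\log n)$. The hypotheses are multiplicity automata. The expected running time, including the equivalence queries, is polynomial in $s$, $n$ and $\ell$.*

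**Proof** We first show that a witness always lets us enlarge the table, whether or not the teacher lies. The argument is the counterexample analysis of Beimel et al. [8], begun at the head $u$ instead of the empty string.

**Lemma 2** *Given a witness $(u,W)$ whose values have been recorded, we can enlarge a table of size $d$ to one of size $d+1$ with $O((d+1)\log n)$ membership queries. The new row begins with $u$.*

**Proof of Lemma 2** If $d=0$, then $g(uw)=f(uw)\ne0$ for some $w\in W$. Take the row $uw$ and the column $\lambda$.

Otherwise, obtain $\varphi(u)$ and try it as a start. By the definition of a witness, some $w\in W$ satisfies

$$\varphi(u)M_w\beta\ne f(uw)=g(uw)=\varphi(uw)\beta .$$

Call a prefix $w'$ of $w$ *on track* if $\varphi(uw')=\varphi(u)M_{w'}$. The empty prefix is on track and $w$ is not. Binary search, at $d$ queries per probe, finds a prefix $w'a$ of $w$, with $a\in\Sigma$, such that $w'$ is on track and $w'a$ is not.

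Put $x=uw'$. Then $\varphi(xa)\ne\varphi(x)M_a$. So for some $\sigma\in S$,

$$g(xa\sigma)-\varphi(x)\,T^{-1}\,\bigl(g(p_ia\sigma)\bigr)_{i\le d}\ \ne\ 0 .$$

Add the row $x$ and the column $a\sigma$. The determinant of the enlarged matrix is $\det T$ times the displayed quantity, so it is nonzero. The columns remain suffix-closed. Completing $T_0$ and $T_1$ takes $O(d+1)$ more queries. □

Call a row $p$ *honest* if $g(p\sigma)=f(p\sigma)$ for all $\sigma\in S$. After every step the table has three properties.

1. The row $p_j$ added at step $j$ begins with the head $u_j$ chosen at that step.
2. The set $S$ is suffix-closed, contains $\lambda$, and has at most $|P|$ elements. Every string $p\sigma$ with $p\in P$ and $\sigma\in S$ is recorded.
3. At most $s$ rows are honest.

The third holds because the honest rows of $T$ are linearly independent rows of a submatrix of the Hankel matrix of $f$. The next lemma uses nothing about EXTEND except these properties.

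Call an epoch *free* if it completes all $3s$ steps, yet fewer than $s$ lies are told during it.

**Lemma 3** *Conditioned on any history before an epoch, the probability that the epoch is free is at most $2^{-s}$.*

**Proof of Lemma 3** Fix a suffix-closed set $S^*$ of $3s$ strings. Each of its members has length less than $3s$. Say that step $j$ is *shadowed by $S^*$* if $u_j$ is chosen and is a prefix of $p_i\sigma$ for some $i<j$ and $\sigma\in S^*$.

Consider the moment just before $u_j$ is chosen. The rows $p_1,\dots,p_{j-1}$ and the $N$ candidate heads are already fixed. Each $p_i$ is recorded and each candidate is fresh, so no candidate is a prefix of $p_i$. A candidate that would make the step shadowed must therefore consist of some $p_i$ followed by a nonempty prefix of a member of $S^*$. There are at most $(3s)^3$ such strings. The conditional probability that step $j$ is shadowed is thus at most $27s^3/N<2^{-10}$.

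It follows that any $s$ specified steps are all shadowed by $S^*$ with probability at most $2^{-10s}$. There are at most $2^{3s}$ ways to specify the steps. Suffix-closed sets of $3s$ strings correspond to binary trees with $3s$ nodes, so there are at most $4^{3s}$ choices of $S^*$. Hence, except with probability

$$2^{3s}\cdot4^{3s}\cdot2^{-10s}=2^{-s},$$

every $S^*$ shadows fewer than $s$ steps.

Suppose this is so and the epoch is completed. Choose $S^*$ to contain the final set of columns. Of the $3s$ rows, fewer than $s$ come from shadowed steps and at most $s$ are honest. So at least $s$ rows $p_j$ come from unshadowed steps and contain a string $p_j\sigma$ whose record is false.

These strings are distinct. Indeed, if $p_i\sigma'=p_j\sigma$ with $i<j$, then $u_j$ is a prefix of $p_i\sigma'$, and step $j$ is shadowed. Each of the strings begins with a head that was fresh when chosen, so it was first recorded during this epoch. A false record can only come from a lie. Thus the epoch is not free. □

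We can now finish the proof of the theorem. At most $\ell/s$ completed epochs are not free. So if $k\ge4\ell/s$ epochs are completed, at least $3k/4$ of them are free. Each epoch is free with conditional probability at most $1/2$. By the Azuma–Hoeffding inequality, the probability that $k$ epochs are completed is at most $e^{-k/8}$.

The expected number of epochs is therefore $O(1+\ell/s)$. By Lemma 2, each costs $O(s^2\log n)$ membership queries, which gives the stated bound.

Each step records $O(s\log n)$ strings, of length $O(n+s)$. By Lemma 1, the first $k$ epochs take time polynomial in $k$, $s$ and $n$. The tail bound on $k$ then gives polynomial expected time. The algorithm halts only on the reply "correct." □

**Remark:** A decision tree with $t$ leaves on $n$ Boolean variables has a multiplicity automaton of size $t(n+1)$. So does a polynomial over $\mathbb F$ with $t$ monomials. Theorem 1 therefore covers both classes, with automata as hypotheses.

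### 4.2 DFAs with DFA hypotheses

Theorem 1 already applies to DFA targets. A different table, in the style of Angluin [1], makes the hypotheses DFAs as well.

**Theorem 2** *For DFAs with at most $s$ states, the bounds of Theorem 1 can be achieved with DFAs as hypotheses.*

**Proof** An epoch now starts with $P=\emptyset$ and $S=\{\lambda\}$. We require only that the *signatures* $\varphi(p)$, for $p\in P$, be distinct.

The states of the core are the rows and a rejecting sink. Row $p$ has output $g(p)$. The transition $\delta(p,a)$ leads to the row with signature $\varphi(pa)$, or to the sink if there is no such row.

We describe EXTEND$(u,W)$. If no row has signature $\varphi(u)$, add the row $u$. Otherwise let $q$ be the row with that signature, and choose $w\in W$ on which the start $q$ fails.

Call a prefix $w'$ of $w$ on track if $\delta(q,w')$ is a row with signature $\varphi(uw')$. The empty prefix is on track. The string $w$ is not, since otherwise the column $\lambda$ would show that the core outputs $g(uw)=f(uw)$. Binary search finds $w'$ on track with $w'a$ not on track. Put $x=uw'$ and $p=\delta(q,w')$, so that $\varphi(x)=\varphi(p)$.

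If no row has signature $\varphi(xa)$, add the row $xa$. If some row does, then $\varphi(pa)\ne\varphi(xa)$, for otherwise $w'a$ would be on track. In that case choose $\sigma\in S$ with $g(pa\sigma)\ne g(xa\sigma)$, and add the column $a\sigma$ and the row $x$. The new column separates $x$ from $p$, and the old columns separate it from all other rows.

In every case one row beginning with $u$ is added, and the step takes $O(s\log n)$ membership queries. The first step adds no column. Honest rows have distinct true signatures, so they lead to distinct states of the target. Thus properties 1–3 hold, and the rest of the proof of Theorem 1 applies unchanged. □

**Corollary 3** *There is a constant $\gamma>0$ such that, against any $\gamma/(s\log n)$-liar, the algorithms of Theorems 1 and 2 identify the target in expected time polynomial in $s$ and $n$.*

**Proof** The first $k$ epochs contain $O(ks^2\log n)$ membership queries. For small enough $\gamma$ they contain at most $ks/4$ lies. If all $k$ are completed, then at least $3k/4$ are free, which has probability at most $e^{-k/8}$. □

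### 4.3 DFAs with few equivalence queries

Algorithm RESTART spends equivalence queries freely in order to make the lengths of the lies irrelevant. In [5], faults are instead measured by their total description length. In that measure a different algorithm economizes on both kinds of queries. Let $L$ bound the sum of $|z|+1$ over the strings $z$ on which the teacher lies.

**Theorem 4** *Given $s$ and $L$, a randomized polynomial-time algorithm with DFA hypotheses learns any $s$-state DFA with probability at least $3/4$. It uses $O(s+L)$ equivalence queries and $O((s+L)(s+\log n))$ membership queries.*

For $L=0$ these are the bounds of Rivest and Schapire [15], whose binary search we use.

**Proof** The *value* of a string is its true label if it has been a counterexample, and otherwise the reply to its membership query. We keep a prefix-closed set $X$ and a set $S$ of columns, both initially empty.

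Each member and each exit $x$ of $X$ has a signature. It lists the values of the strings $x\sigma$, for $\sigma\in S$, as they stood when entered. Some members of $X$, with distinct signatures, are *representatives*. While some exit has a signature without a representative, we put that exit into $X$ and make it a representative.

The hypothesis has state set $X$ and initial state $\lambda$, and each state outputs its value. From $x$, the letter $a$ leads to $xa$ if $xa\in X$, and otherwise to the representative with the signature of $xa$.

A counterexample in $X$ simply corrects a lie. This happens at most $L$ times.

For any other counterexample $z$, let $z^{(i)}$ be the state reached after $i$ letters, followed by the remaining letters of $z$. The first and last of these strings have different values. Binary search finds two consecutive ones with different values. They must have the form $uv$ and $pv$, where $u$ is an exit and $p$ is its representative. We call $(u,p,v)$ a *conflict*. We put $u$ into $X$ as an ordinary member, and $p$ ceases to be a representative. Thus no string serves as $u$ or $p$ in more than one conflict.

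Let $k=\lceil(L+1)/s\rceil$. After each batch of $k$ conflicts, choose one of them uniformly and add its suffix $v$ to $S$.

Call a conflict *genuine* if neither $u$ nor $p$ is a prefix of a string lied about so far. At most $L$ conflicts are not genuine. In a genuine conflict, $u$ and $p$ lead to target states that $S$ does not distinguish but $v$ does. So a genuine conflict is chosen at most $s-1$ times.

Let $\theta_j$ be the fraction of genuine conflicts in batch $j$. Summing over completed batches, we have $\mathbf E\sum_j\theta_j\le s-1$ and $\sum_j(1-\theta_j)\le L/k\le s$. The expected number of completed batches is thus less than $2s$. We give up after $8s$ batches, which happens with probability at most $1/4$.

Until then there are $O(s+L)$ conflicts, and $|S|\le8s$. There are never more than $s+L$ representatives, since all but $L$ of them have true signatures. Every other member of $X$ has taken part in a conflict, so $|X|=O(s+L)$. Signatures and outputs cost $O((s+L)s)$ membership queries, and the searches cost $O((s+L)\log n)$. □

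## 5 Lower bounds

In this section the instance space is $\Sigma^n$, and the learner may be randomized and may know all parameters. We say that it *succeeds* if, for every target and every permitted teacher, it outputs a correct hypothesis with probability at least $1/2$.

Both lower bounds use targets that compute a secret hash of the input with $p$ possible values. Certain *codewords* always pass the hash test. Any other string passes with probability at most $1/p$, and strings that fail are rejected.

The teacher follows a *script* that does not depend on the hash and answers 0 on all non-codewords. If the script calls for a reply that is not permitted, the teacher abandons it and is truthful from then on.

**Lemma 4** *Suppose a scripted run has at most $q$ membership queries, and for each $j$ the $j$th reply is false with probability at most $1/p$.*

*a) The script tells more than $\ell$ lies with probability at most $q/(p(\ell+1))$.*

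*b) The script violates the condition on a $\rho$-liar with probability at most $2(\log q+2)/(\rho p)$.*

**Proof** Part (a) is Markov's inequality. For (b), suppose the condition fails at $j$, where $2^{i-1}<j\le2^i$. Then more than $\rho2^{i-1}$ of the first $2^i$ replies are false. This has probability at most $2/(\rho p)$. Sum over $0\le i\le\lceil\log q\rceil$. □

### 5.1 Automata as hypotheses

The next bound is unconditional. Its targets are modeled on those that Angluin [2] used to show that equivalence queries alone do not suffice for DFAs.

**Theorem 5** *For every integer $c\ge1$ there are constants $\gamma,C>0$ such that the following holds for all large $s$ and some $n=O(\log s)$. Consider a learner for $s$-state DFAs on $\Sigma^n$ that asks at most $s^c$ equivalence queries. Suppose its hypotheses and its output are DFAs, or multiplicity automata over any field, of size at most $s^c$.*

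*a) To succeed despite $\ell$ lies, it needs at least $\gamma(\ell+1)s/\log s$ membership queries in the worst case.*

*b) With at most $s^c$ membership queries, it cannot succeed against $(C\log^2s/s)$-liars.*

**Proof** Put

$$B=s^c,\qquad t=c+1,\qquad r=\lfloor\log B\rfloor+1,\qquad r_j=3^{j-1}r.$$

An instance consists of $t$ blocks $y_jy_j'$, with $|y_j|=|y_j'|=r_j$. Its length is $n=(3^t-1)r=O(\log s)$. Block $j$ is *broken* if $y_j\ne y_j'$. A codeword is an instance with no broken block.

Let $p$ be the largest power of 2 with $np+2\le s$, so that $p=\Omega(s/\log s)$. Choose independent uniformly random linear maps

$$\Lambda_j:\mathrm{GF}(2)^{r_j}\to\mathrm{GF}(2)^{\log p}.$$

The target accepts an instance if $\Lambda_j(y_j+y_j')=0$ for every $j$. A DFA need only store its position and the current partial sum, so $np+2$ states suffice. A fixed instance with $i$ broken blocks is accepted with probability $p^{-i}$.

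**Lemma 5** *If a multiplicity automaton $h$ of size at most $B$ is nonzero on every codeword, then it is nonzero on some instance with all $t$ blocks broken.*

**Proof of Lemma 5** We prove the following by induction on $j$: for every choice $z'$ of unbroken blocks $j+1,\dots,t$, there is a choice of broken blocks $1,\dots,j$ that makes $h$ nonzero. The case $j=0$ is the assumption.

Fix $j\ge1$ and $z'$. For each $y\in\Sigma^{r_j}$, the inductive hypothesis gives a string $z(y)$ of $j-1$ broken blocks with $h(z(y)\,yy\,z')\ne0$. The length of $z(y)$ is

$$2(r_1+\dots+r_{j-1})=r_j-r.$$

So a single string $z$ equals $z(y)$ for all $y$ in a set $Y$ of size at least $2^r>B$.

The matrix $(h(z\,yy'\,z'))_{y,y'\in Y}$ is a submatrix of the Hankel matrix of $h$, and so has rank at most $B$. It has more than $B$ rows and a nonzero diagonal. Hence it has a nonzero entry with $y\ne y'$. □

The script answers a membership query by 1 on codewords and by 0 elsewhere. Given a hypothesis $h$, it returns a codeword with $h\ne1$, labeled 1, if there is one. Otherwise it returns the instance provided by Lemma 5, labeled 0. We treat the learner's output as one more hypothesis.

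The scripted run is independent of the maps $\Lambda_j$. So each membership reply is false with probability at most $1/p$. The probability that some counterexample is wrongly labeled is at most $(B+1)p^{-t}$, which is less than $1/4$ for large $s$.

For (a), suppose the learner asks at most $p(\ell+1)/4$ membership queries. By Lemma 4(a), the script exceeds $\ell$ lies with probability at most $1/4$. For (b), if $C$ is large enough, Lemma 4(b) bounds the probability of exceeding the permitted rate by $1/4$.

In either case, with probability more than $1/2$ the teacher follows the script to the end, and the learner's output has a true counterexample. By averaging, this holds for some fixed target. □

**Remark:** By Markov's inequality, the algorithms of Theorems 1 and 2 can be cut off so that their bounds hold in the worst case and they still succeed. For $s\le\ell\le s^{O(1)}$ they are then subject to Theorem 5. On these targets the upper and lower bounds differ by a factor $O(\log s\log\log s)$.

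### 5.2 Arbitrary hypotheses

With arbitrary hypotheses and unlimited time, the halving algorithm needs no membership queries at all. A lower bound must therefore be computational.

We assume that there are *pseudorandom functions in $\mathrm{NC}^1$*. This means a keyed family $F_K:\Sigma^\kappa\to\{0,1\}$, with formulas of depth $O(\log\kappa)$, that no randomized polynomial-time oracle algorithm distinguishes from a random function with non-negligible advantage. Such families exist, for example, under the decisional Diffie–Hellman assumption [13].

The proof uses the device of repeating the input [11, 14]. The hash plays the part that signatures play for Angluin and Kharitonov [3].

**Theorem 6** *Assume that there are pseudorandom functions in $\mathrm{NC}^1$, and fix $0<\alpha<1$. Consider learners for $s$-state DFAs on $\Sigma^n$ whose hypotheses are arbitrary circuits.*

*a) No learner succeeds despite $\ell$ lies in time $\mathrm{poly}(s,n,\ell)$ with at most $\mathrm{poly}(s,n)+s^\alpha\ell$ membership queries.*

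*b) No learner succeeds against $s^{-\alpha}$-liars in time $\mathrm{poly}(s,n)$.*

**Proof** By Barrington's theorem [7], a formula of depth $D$ has a branching program of width 5 and length at most $4^D$, in which each instruction reads one variable. So every $F_K$ has such a program of a common length $m=\mathrm{poly}(\kappa)$.

Let $n=m\kappa$, and divide an instance into $m$ blocks of length $\kappa$. Let the $j$th instruction read its variable from the $j$th block. This gives an automaton with five states per position, which outputs $F_K(x)$ on the repeated string $x^m$. The strings $x^m$ are our codewords. They form a subspace of $\mathrm{GF}(2)^n$.

Let $p$ be the least power of 2 with $p\ge(12n^2)^{1/(1-\alpha)}$, and put $s=12np$. Then $s$ is polynomial in $\kappa$, and

$$ns^\alpha\le12n^2p^\alpha\le p .$$

Choose $\Lambda:\mathrm{GF}(2)^n\to\mathrm{GF}(2)^{\log p}$ uniformly among the linear maps that vanish on the codewords. The target accepts $z$ if the automaton above accepts it and $\Lambda z=0$. It has at most $5p(n+1)+1\le s$ states.

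The script uses an oracle for a function $F$. It answers a membership query by $F(x)$ on the codeword $x^m$, and by 0 elsewhere. It tests each hypothesis $h$, including the output, on $\kappa$ random codewords. If it finds one with $h(x^m)\ne F(x)$, it returns the first such codeword as a counterexample. Otherwise $h$ *passes*, and the script ends.

Suppose a learner as in (a) or (b) exists. In case (a), let its query bound be $(sn)^c+s^\alpha\ell$, and take $\ell=(sn)^c$. In both cases the scripted run, cut off at the learner's bounds, takes time polynomial in $\kappa$. Our distinguisher performs this run and accepts if some hypothesis passes.

First let $F=F_K$. All scripted counterexamples are true. The run is independent of $\Lambda$, and $\Lambda z$ is uniform for every non-codeword $z$. So Lemma 4 applies. The script exceeds its allowance of lies with probability at most $2s^\alpha/p\le2/n$ in case (a), and $O((\log n)/n)$ in case (b). Apart from this event, the run agrees with a run against a permitted teacher until a hypothesis passes. A correct hypothesis always passes, so the distinguisher accepts with probability at least $1/2-o(1)$.

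Now let $F$ be random. When a hypothesis is produced, $F$ has been evaluated at only polynomially many points. Except with negligible probability, the $\kappa$ test points are distinct and new. The hypothesis then passes with probability $2^{-\kappa}$. So the distinguisher accepts with negligible probability, contradicting pseudorandomness. □

### 5.3 Lies and "Don't knows"

As observed in [16], a learner that tolerates lies also tolerates omissions, by reading each "I don't know" as 0. All the upper bounds of Section 4 therefore hold for limited membership queries, including the strict model in which the hypothesis must be correct on the omitted strings. In particular, automata have an additive bound of the same form as the Sloan–Turán bound for monotone DNF.

The lower bounds concern lies only. Their scripts conceal the strings that pass the hash test, whereas declining to answer on those strings would point them out. We do not claim that Theorem 1 is tight for omissions.

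## 6 Open problems

Logarithmic factors separate the upper bound $O(s\log n)$ on the cost of a lie from the lower bound $\Omega(s/\log s)$. It would be interesting to know whether the exact order is $s$, and whether a deterministic algorithm can achieve the bound of Theorem 1.

Theorem 2 counts lies regardless of their length, while Theorem 4 uses few equivalence queries. Can one algorithm have both advantages?
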